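# Gated linear RNNs too small for attention: the optimal risk of Gaussian in-context regression at every depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear recurrent neural networks (RNNs) can implement linear self-attention on $d$-dimensional inputs with about $d^2/2$ neurons. Here, we determine how well they can learn in context with fewer. We study noiseless linear regression from $T$ isotropic Gaussian examples, in the limit $T/d\to\alpha$. We consider a fixed number $L$ of diagonal linear recurrences, joined by arbitrary position-dependent gates and feedforward maps whose values and Lipschitz constants are polynomially bounded in $d$. We prove that the smallest risk achievable with $o(d^2/\log d)$ neurons is exactly
$$\frac1{1+\alpha+\alpha^2/2!+\dots+\alpha^L/L!},$$
and that $d$ neurons per layer attain it. One GRU layer with $4d+1$ neurons attains $e^{-\alpha}$, which no recurrent learner with $o(d^2)$ bits of memory can beat. For $\alpha>1$, one linear recurrence with an attention-sized state and a nonlinear readout drives the risk to zero. We also give non-asymptotic lower bounds for growing depth and context length. On this task, a gated linear RNN of fixed depth can therefore match a small GRU only by holding a state that is, up to a logarithm, as large as that of attention.

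## 1 Introduction

Many recent sequence models keep their recurrence linear and diagonal, and place all nonlinearity in gates and feedforward layers (Orvieto et al., 2023; Gu & Dao, 2023; Yang et al., 2023). Zucchet et al. (2023) showed that such networks can implement linear self-attention with a number of neurons quadratic in the input dimension. They also found that one-layer networks trained on in-context linear regression learn one step of gradient descent, as linear attention does (von Oswald et al., 2023; Mahankali et al., 2023; Ahn et al., 2023).

Their comparison of architectures left a puzzle. Among linear recurrent models, those closer to attention learned better in context. Yet the best model was the gated recurrent unit (GRU; Cho et al., 2014), which they judged the least similar to attention. Does in-context learning require the quadratic state of attention? If it does for linear recurrences, why not for the GRU?

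Existing lower bounds do not settle this. Separations between linear and nonlinear RNNs mostly concern state tracking or circuit classes (Merrill et al., 2026; Shakerinava et al., 2026), and the state-size bound of Arda et al. (2026) for deep selective models concerns an addressing task. Memory lower bounds for regression apply to all streaming algorithms, so they treat both kinds of RNN alike. Sharan et al. (2019) showed that accuracy $\epsilon$ requires $\Omega(d\log\log(1/\epsilon))$ examples with $d^2/4$ bits. A recent preprint obtains $\Omega(d\log(1/\epsilon))$ for noiseless examples and $O(d^2)$ bits (OpenAI, 2026). Optimality results for iterative methods usually restrict the form of the updates (Arjevani & Shamir, 2015; Celentano et al., 2020).

We answer both questions for noiseless Gaussian regression with $T/d\to\alpha$ examples per dimension. Write
$$\exp_L(\alpha)=\sum_{j=0}^L\frac{\alpha^j}{j!}.$$
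For fixed depth, and under the polynomial bounds of Section 2.2, the limiting risks are as follows.

| Model | State | Risk |
|---|---|---|
| Best gated linear RNN with $L$ layers | $o(d^2/\log d)$ neurons | $1/\exp_L(\alpha)$ |
| Best recurrent learner of any kind | $o(d^2)$ bits | $e^{-\alpha}$ |
| One GRU layer | $4d+1$ neurons | $e^{-\alpha}$ |
| One linear recurrence, nonlinear readout, $\alpha>1$ | $d(d+3)/2$ neurons | $0$ |

The main contribution is the pair of lower bounds behind the first two rows. They make no assumption on the algorithm that the network encodes. The first shows that each layer is worth exactly one term of the exponential series. The second gives the sharp constant in the memory–sample trade-off, for $o(d^2)$ bits and fixed accuracy.

## 2 Background

### 2.1 In-context linear regression

We draw $w\sim N(0,I_d/d)$ and $x_1,\dots,x_{T+1}\sim N(0,I_d)$ independently, and set $y_t=\langle w,x_t\rangle$. A network reads the tokens $(x_1,y_1),\dots,(x_T,y_T),(x_{T+1},0)$ and predicts $\hat y$. Its risk is
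$$\mathcal R=\mathbb E(\hat y-y_{T+1})^2 .$$
Predicting zero gives risk $1$. The *proportional limit* is $d\to\infty$ with $T/d\to\alpha\in(0,\infty)$. Logarithms are natural, and $C$ denotes absolute constants that may change between occurrences.

### 2.2 Gated recurrent neural networks

A *gated linear RNN* of depth $L$ takes the token as $u_t^0$ and computes
$$h_t^\ell=\lambda_t^\ell(u_t^{\ell-1})\odot h_{t-1}^\ell+g_t^\ell(u_t^{\ell-1}),\qquad u_t^\ell=o_t^\ell(h_t^\ell,u_t^{\ell-1}),\tag{1}$$
with $h_0^\ell=0$ and $\hat y=u^L_{T+1}$. States may be real or complex, and the decays $\lambda$ have modulus at most one. We write $N$ for the total number of recurrent neurons. The dimensions of the $u_t^\ell$ are unrestricted. This class contains the recurrences of the LRU, of Mamba and of gated linear attention, with arbitrary feedforward blocks between them.

For $\kappa\ge2$, the network is *$\kappa$-regular* if all maps $\lambda,g,o$ are bounded by $\kappa$ and $\kappa$-Lipschitz in the maximum norm. In the proportional limit, *regular* means $\kappa=d^{O(1)}$. This condition limits how much information one neuron can usefully hold.

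In that limit, it is enough that the bounds hold on the activations occurring outside an event of probability $d^{-\omega(1)}$. Extending each map from those activations and clipping it gives a regular network, whose risk is larger by at most $o(1)$. In particular, we cover fixed-depth stacks of the bilinear networks of Zucchet et al. (2023), with polynomially bounded widths and weights.

A GRU reading tokens $z_t$ computes
$$r_t=\sigma(U_rz_t+V_rh_{t-1}+b_r),\qquad s_t=\sigma(U_sz_t+V_sh_{t-1}+b_s),$$
$$h_t=(1-s_t)\odot h_{t-1}+s_t\odot\tanh\big(U_hz_t+V_h(r_t\odot h_{t-1})+b_h\big),$$
where $\sigma$ is the sigmoid. Unlike in (1), what a GRU writes can depend on the whole previous state of the same layer.

## 3 Theoretical constructions

### 3.1 Each layer adds one term of the exponential series

For $\gamma>0$, define
$$J_{\ell,i}=\sum_{j=0}^{\ell}\binom ij\gamma^j,\quad\text{so that}\quad J_{0,i}=J_{\ell,0}=1,\quad J_{\ell,i}=1+\gamma\sum_{j=1}^iJ_{\ell-1,j-1}.\tag{2}$$
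These numbers will be inverse risks. In our construction, each layer averages one-example gradient steps taken from the current estimate of the layer below.

**Proposition 1.** *For fixed $L$, there are regular gated linear RNNs with $L$ layers of $d$ neurons whose risk tends to $1/\exp_L(\alpha)$ in the proportional limit.*

*Proof.* Take $\gamma=1/(d+1)$ and $\hat w_{0,t}=\hat w_{\ell,0}=0$. Set
$$\omega_t^\ell=\hat w_{\ell-1,t-1}+x_t\big(y_t-\langle x_t,\hat w_{\ell-1,t-1}\rangle\big),\qquad \hat w_{\ell,t}=\frac{\gamma}{J_{\ell,t}}\sum_{s\le t}J_{\ell-1,s-1}\,\omega_s^\ell .$$
Layer $\ell$ stores the sum, using $\lambda=1$. It subtracts its latest increment to pass $\hat w_{\ell,t-1}$ upward, together with the token. The prediction is $\langle x_{T+1},\hat w_{L,T}\rangle$.

We show by induction that $\mathbb E|\hat w_{\ell,t}-w|^2=1/J_{\ell,t}$. Given $w$, the vectors
$$\omega_t^\ell-w=(I-x_tx_t^\top)(\hat w_{\ell-1,t-1}-w)$$
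are martingale differences. Their second moments are $(d+1)/J_{\ell-1,t-1}=1/(\gamma J_{\ell-1,t-1})$. By (2),
$$J_{\ell,t}(\hat w_{\ell,t}-w)=-w+\gamma\sum_{s\le t}J_{\ell-1,s-1}(\omega_s^\ell-w).\tag{3}$$
The terms on the right are orthogonal, and their second moments sum to $J_{\ell,t}$. Finally, $J_{L,T}\to\exp_L(\alpha)$.

All maps are polynomials of bounded degree, so the network can be made regular as in Section 2.2. ∎

The functions $\exp_L$ are the Picard iterates of $J'=J$. That depth can play the role of Picard iteration was noted by Gu et al. (2021).

### 3.2 One GRU layer sums the whole series

If the estimate is fed back into its own layer, we obtain the least-mean-squares rule of Widrow & Hoff (1960):
$$v_t=v_{t-1}+\frac{x_t\,(y_t-\langle x_t,v_{t-1}\rangle)}{d+2},\qquad v_0=0 .\tag{4}$$
Each step multiplies $\mathbb E|v_t-w|^2$ by $1-1/(d+2)$, so the risk tends to $e^{-\alpha}$.

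**Proposition 2.** *There are one-layer GRUs with $4d+1$ neurons, a linear readout and weights of size $d^{O(1)}$ whose risk tends to $e^{-\alpha}$ in the proportional limit.*

The reset gate computes the inner product in (4), and the update gate multiplies the residual by $x_t$. Appendix E gives the weights.

### 3.3 An attention-sized state removes the error

With $\lambda=1$ and $d(d+3)/2$ neurons, one layer stores $\sum_tx_tx_t^\top$ and $\sum_ty_tx_t$. These are the key–value sums of a linear attention layer. A readout that subtracts the query's contribution and solves the normal equations recovers $w$.

For $\alpha>1$, the smallest eigenvalue of the first sum exceeds $1$ except with exponentially small probability. The network can thus be made regular, with risk tending to zero.

## 4 Small gated linear RNNs cannot do better

We now show that Propositions 1 and 2 are optimal. A *recurrent learner with $B$ bits* is any sequence of maps that updates a state with at most $2^B$ values from the current token. Its prediction is a function of the state at time $T$ and the query.

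**Theorem 1.** *In the proportional limit, the following hold.*

*(a) For fixed $L$, every sequence of regular gated linear RNNs of depth $L$ with $N=o(d^2/\log d)$ satisfies*
$$\liminf\mathcal R\ge\frac1{\exp_L(\alpha)} .$$

*(b) Every sequence of recurrent learners with $o(d^2)$ bits satisfies $\liminf\mathcal R\ge e^{-\alpha}$.*

### 4.1 Key ideas

The proof has three parts, detailed in Appendices A–C.

First, we cut the sequence into blocks. A block acts on the state of a layer by a diagonal affine map, which takes $2N$ numbers to describe and depends only on the block and on lower layers. A network of depth $L$ is thus a protocol in which the blocks send short messages in $L$ rounds.

Second, we bound the information in one message. A block of $n\approx\delta d$ examples confines $w$ to an affine subspace. Draw $m$ independent replicas of $w$ from the posterior on that subspace. A message is equally informative about each of them, and a change of variables shows that they share little besides one Gaussian observation of $w$. A message of $B$ bits can therefore add only about $B/m$ bits to that observation. This is negligible when $B/d\ll m\ll d$, and such an $m$ exists exactly when $B=o(d^2)$.

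Third, we append a blockwise version of the estimates of Section 3.1 to every message. These estimates already exhaust the bound of the second step. Whatever else the network sends is then redundant, and the recursion (2) follows.

Moments and replicas are familiar in memory lower bounds (Raz, 2017; Sharan et al., 2019), and our change of variables is the classical one used for the $k$-plane transform (Drury, 1984). What is specific to our argument is the accounting by layers and the matching of constants.

### 4.2 On the number of neurons needed

Theorem 1 keeps depth and $T/d$ fixed. A second argument, given in Appendix D, allows both to grow, at the price of absolute constants.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for $T\ge d\ge C$ and every $\kappa$-regular gated linear RNN with $L$ layers and $N\ge d$ neurons.*

*(a) If $NLT\log(\kappa T)\le d^3$, then*
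$$\mathcal R\ge\frac1{C\exp_L(CT/d)} .$$

*(b) If $\mathcal R\le(\kappa T)^{-CL}$, then $NLT\ge d^3/C$.*

Part (b) has no logarithmic loss. At fixed depth, with polynomial $\kappa$ and $T=O(d)$, a risk that decays faster than every power of $d$ requires $\Omega(d^2)$ neurons. The network of Section 3.3 achieves such a risk with $O(d^2)$.

### 4.3 Implications for existing classes of RNNs

For $L=1$, the bound $1/(1+\alpha)$ is the risk of one optimal gradient step. In the regime of Theorem 1, selective decays, complex eigenvalues and richer feedforward maps cannot improve on that step.

The ratio of the GRU's risk to the best depth-$L$ risk is $e^{-\alpha}\exp_L(\alpha)$, the probability that a Poisson variable of mean $\alpha$ is at most $L$. A small gated linear RNN thus needs about $\alpha$ layers to come within a factor two of one GRU layer. No fixed depth closes the gap.

Diagonality enters the proof only through the size of a block's summary. The bound therefore also holds for $L$ successive parallel scans of any kind whose elements have $o(d^2)$ bits. Rule (4) is the DeltaNet recurrence with one value coordinate (Yang et al., 2024). Its natural scan elements are $d\times d$ matrices, and our bound shows that no fixed number of scans on $o(d^2)$-bit elements can reproduce its risk.

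## 5 Discussion

Our results offer an explanation for the pattern observed by Zucchet et al. (2023). A gated linear RNN can improve on its depth-limited risk only with a state close in size to that of attention. A GRU avoids this requirement because it can correct its own estimate at every token.

These are statements about what networks can achieve. We do not show that training finds our constructions, and the experiments that motivated us used three-dimensional uniform inputs. We also constrain the size of the state, not its content, so a large network need not literally store key–value sums. Three questions remain open: whether the logarithm in Theorem 1(a) can be removed, what happens when $N/d^2$ tends to a small constant, and whether Theorem 2(a) extends to longer contexts.

## A From networks to protocols

Split the examples into $M$ consecutive blocks of $n$, padding the last with extra examples if needed. Block $i$ sees $(X_i,X_iw)$, where $X_i\in\mathbb R^{n\times d}$.

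In an *$L$-round protocol with $B$ bits*, block $i$ emits messages $V_i^1,\dots,V_i^L$ that take at most $2^B$ joint values. Let
$$\Pi_{\ell,i}=(V_j^{\ell'})_{\ell'\le\ell,\ j\le i}.$$
The message $V_i^\ell$ is a measurable function of block $i$ and of $\Pi_{\ell-1,i-1}$. The prediction is a function of $\Pi_{L,M}$ and the query. As the query is independent and isotropic,
$$\mathcal R\ge\mathbb E\,\big|w-\mathbb E[w\mid\Pi_{L,M}]\big|^2.\tag{5}$$

A recurrent learner with $B$ bits is an $M$-round protocol, in which block $i$ sends its final state in round $i$. In the same way, any protocol can be run in $M$ rounds.

**Lemma 1.** *For every block length, $T\ge2$ and $\eta\in(0,1)$, a $\kappa$-regular gated linear RNN is approximated within $\eta$, on every input, by an $L$-round protocol with*
$$B\le CN\big(L\log(\kappa T)+\log(1/\eta)\big).$$

*Proof.* Given the states of the lower layers at its start, a block acts on layer $\ell$ by a map $h\mapsto a\odot h+b$, where $|a|\le1$ and $|b|\le\kappa T$ coordinatewise. Let $V_i^\ell$ be $(a,b)$, rounded toward zero to multiples of $\theta$. The starting states of later blocks are computed from these rounded maps. Inside a block, and at the query, we run (1) exactly.

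All states before the query are bounded by $\kappa T$. So this procedure is the original network, with perturbations of size at most $2\theta(\kappa T+1)$ added at block boundaries. Let $\epsilon_\ell$ be the largest error in $u^\ell$. Since $|\lambda|\le1$, state errors add up over time without amplification, and
$$\epsilon_\ell\le(\kappa T)^C(\epsilon_{\ell-1}+\theta),\qquad\epsilon_0=0 .$$
Taking $\theta=\eta(\kappa T)^{-CL}$, with $C$ large enough, proves the claim. ∎

## B A change of variables for replicas

Let $X\in\mathbb R^{n\times d}$ be either standard Gaussian or uniform among matrices with orthonormal rows. We identify $Z=(X,y)$ with the flat $\{z:Xz=y\}$, and put $\mu(dZ)=\mathrm{Law}(dX)\,dy$. Let $\sigma_Z$ be Lebesgue measure on the flat, multiplied by $\det(XX^\top)^{-1/2}$. If $w$ has density $f$, then $(X,Xw)$ has density
$$g_f(Z)=\int f\,d\sigma_Z$$
with respect to $\mu$.

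Let $\mathbf w=(w_1,\dots,w_m)$ be affinely independent, with $m\le d-n$. Define a finite measure $\nu_{\mathbf w}$ on flats as follows.

- Its total mass $|\nu_{\mathbf w}|$ is the density at zero of $(X(w_j-w_1))_{j\ge2}$.
- Its normalization is the law of $(X,Xw_1)$ when $X$ is drawn within the orthogonal complement of the differences $w_j-w_1$.

The Blaschke–Petkantschin formula (Schneider & Weil, 2008, Section 7.2) then reads
$$\mu(dZ)\,\sigma_Z^{\otimes m}(d\mathbf w)=d\mathbf w\;\nu_{\mathbf w}(dZ).\tag{6}$$
Indeed, both sides are limits of $\prod_j\phi(Xw_j-y)\,\mu(dZ)\,d\mathbf w$ as $\phi$ tends to a point mass.

For Gaussian $X$ and invertible $A\in\mathbb R^{d\times d}$, substituting $XA^{-1}$ for $X$ in this limit gives
$$\int\Psi\,d\nu_{A\mathbf w}=|\det A|^{-n}\int\Psi(XA^{-1},y)\,e^{(\|X\|_F^2-\|XA^{-1}\|_F^2)/2}\,\nu_{\mathbf w}(dZ)\tag{7}$$
for $\Psi\ge0$. We also have $g_f(XA^{-1},y)=|\det A|\,g_{f\circ A}(X,y)$.

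## C Proof of Theorem 1

In this appendix we rescale so that $w\sim N(0,I_d)$, and we assume $n/d\to\delta\in(0,1)$. We write $\mathsf h$ for differential entropy, $I$ for mutual information, and
$$G(R)=\tfrac d2\log(2\pi eR).$$
We use repeatedly that a vector within mean squared distance $dR$ of a function of $S$ has entropy at most $G(R)$ given $S$. The unit sphere of $\mathbb R^p$ has log-area $\frac p2\log(2\pi e/p)+O(\log p)$.

### C.1 The information in one message

**Lemma 2.** *Fix $R>0$. Let $z\in\mathbb R^k$, with $k=\Theta(d)$, satisfy $\mathsf h(z\mid S)\ge\frac k2\log(2\pi eR)-o(d)$. Let $S$ determine an affine subspace $\mathcal A$ of dimension $j=o(d)$, and a point $z_0\in\mathcal A$ with $\mathbb E|z-z_0|^2=O(d)$. Then*
$$\mathbb E\log\operatorname{dist}(z,\mathcal A)\ge\tfrac12\log(kR)-o(1).$$

*Proof.* Describe $z-z_0$ by its component along $\mathcal A$, its distance $r$ to $\mathcal A$, and a unit normal. By the moment bound, the first two have entropies at most $\frac j2\log(O(d)/j)=o(d)$ and $O(\log d)$. Cylindrical coordinates give
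$$\mathsf h(z\mid S)\le(k-j-1)\Big(\mathbb E\log r+\tfrac12\log\frac{2\pi e}{k-j}\Big)+o(d).$$
Comparing this with the hypothesis proves the claim. ∎

**Lemma 3.** *Fix $R>0$. Suppose that $w$ is within mean squared distance $dR+o(d)$ of a function of $\Pi$, and that $\mathsf h(w\mid\Pi)\ge G(R)-o(d)$. Let $P$ be a uniform $n\times d$ matrix with orthonormal rows, independent of $(w,\Pi)$, and let $Z=(P,Pw)$. If $U$ is generated from $(Z,\Pi)$ and independent randomness, with $I(Z;U\mid\Pi)=o(d^2)$, then*
$$\mathsf h(w\mid\Pi,U)\ge G\big((1-\delta)R\big)-o(d).$$

*Proof.* Everything is conditional on $\Pi$, which we omit. Choose $m\to\infty$ with $m=o(d)$ and $I(Z;U)/m=o(d)$. Given $Z$, draw $w_1,\dots,w_m$ independently from the posterior of $w$, and independently of $U$. Each pair $(w_j,U)$ has the law of $(w,U)$. Hence
$$(m-1)\,\mathsf h(w\mid U)\ge\mathsf h(w_{2:m}\mid w_1,U)\ge\mathsf h(w_{2:m}\mid w_1)-I(Z;U).\tag{8}$$

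Let $\mathsf h(w\mid Z)$ denote entropy within the flat. We have $\mathsf h(w)=\mathsf h(Pw\mid P)+\mathsf h(w\mid Z)$, and the moment bound gives $\mathsf h(Pw\mid P)\le\frac n2\log(2\pi eR)+o(d)$. Therefore
$$\mathsf h(w\mid Z)\ge\tfrac{d-n}2\log(2\pi eR)-o(d).\tag{9}$$

We now compute the entropy of $(Z,\mathbf w)$ relative to each side of (6). The left side gives $\mathsf h(w)+(m-1)\mathsf h(w\mid Z)$. The right side gives at most $\mathsf h(\mathbf w)+\mathbb E\log|\nu_{\mathbf w}|$, because entropy relative to a finite measure is at most the logarithm of its mass. Thus
$$\mathsf h(w_{2:m}\mid w_1)\ge(m-1)\,\mathsf h(w\mid Z)-\mathbb E\log|\nu_{\mathbf w}|.\tag{10}$$

Let $r_j$ be the distance from $w_j$ to the affine span of $w_1,\dots,w_{j-1}$. Conditioning successively on $P(w_j-w_1)=0$ gives
$$|\nu_{\mathbf w}|=\prod_{j=2}^mc_{d-j+2}\,r_j^{-n},\qquad c_k=\frac{\Gamma(k/2)}{\pi^{n/2}\,\Gamma((k-n)/2)} .$$
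Here $c_k$ is the density at zero of the first $n$ coordinates of a uniform unit vector in $\mathbb R^k$. By Stirling's formula, uniformly for $d-m\le k\le d$,
$$\log c_k=\tfrac n2\log\frac d{2\pi e}-\tfrac{d-n}2\log(1-\delta)+o(d).$$

Apply Lemma 2 inside the flat, with $S=(Z,w_{<j})$ and $z_0=w_1$. By (9), it gives $\mathbb E\log r_j\ge\frac12\log((d-n)R)-o(1)$, uniformly in $j$. Substituting into (10), we obtain
$$\frac{\mathsf h(w_{2:m}\mid w_1)}{m-1}\ge\tfrac{d-n}2\log\big(2\pi e(1-\delta)R\big)+\tfrac n2\log\big(2\pi e(1-\delta)R\big)-o(d).$$
Together with (8), this proves the lemma. ∎

### C.2 Accounting for the layers

**Proposition 3.** *Fix $L$ and $M$, and take $\gamma=\delta/(1-\delta)$ in (2). Every sequence of $L$-round protocols with $M$ blocks and $o(d^2)$ bits has $\liminf\mathcal R\ge1/J_{L,M}$.*

*Proof.* Put $P_i=(X_iX_i^\top)^{-1/2}X_i$. This matrix is uniform with orthonormal rows, and is independent of $X_iX_i^\top$. So block $i$ consists of $Z_i=(P_i,P_iw)$ and independent randomness.

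*Augmenting the messages.* Let $\hat w_{0,i}=\hat w_{\ell,0}=0$, and define
$$\omega_i^\ell=\hat w_{\ell-1,i-1}+\frac{\beta_i}{n}P_i^\top P_i(w-\hat w_{\ell-1,i-1})+\xi_i^\ell,\qquad\hat w_{\ell,i}=\frac\gamma{J_{\ell,i}}\sum_{j\le i}J_{\ell-1,j-1}\,\omega_j^\ell .$$
Here $\beta_i\sim\chi^2_d$ and $\xi_i^\ell\sim N(0,I_d/d)$ are fresh. Append $\omega_i^\ell$ to $V_i^\ell$, and let $\Pi_{\ell,i}$ now denote the augmented transcript. It determines $\hat w_{\ell',i'}$ for all $\ell'\le\ell$ and $i'\le i$.

Given $w$ and the earlier blocks, $\omega_i^\ell$ has mean $w$. Moreover,
$$\mathbb E|\omega_i^\ell-w|^2=\Big(\frac{d+2}n-1\Big)\mathbb E|w-\hat w_{\ell-1,i-1}|^2+1 .$$
Using the orthogonal decomposition (3), we get by induction
$$\mathbb E|\omega_i^\ell-w|^2=\frac d{\gamma J_{\ell-1,i-1}}+o(d),\qquad\mathbb E|\hat w_{\ell,i}-w|^2=\frac d{J_{\ell,i}}+o(d).\tag{11}$$

We claim that
$$\mathsf h(w\mid\Pi_{\ell,i})\ge G(1/J_{\ell,i})-o(d).\tag{12}$$
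For $\ell=L$ and $i=M$, this implies the proposition by (5) and the maximum entropy bound.

The claim is immediate if $\ell=0$ or $i=0$. For the induction step, abbreviate
$$\Pi^-=\Pi_{\ell-1,i-1},\quad\Pi^+=\Pi_{\ell,i-1},\quad J_-=J_{\ell-1,i-1},\quad J_+=J_{\ell,i-1},\quad\omega=\omega_i^\ell .$$
Let $U$ collect the augmented messages of block $i$ in rounds $1,\dots,\ell$. Then $\Pi_{\ell,i}=(\Pi^+,U)$, and
$$I(w;U\mid\Pi^+)=I(w;U\mid\omega,\Pi^+)+I(w;\omega\mid\Pi^+).\tag{13}$$

*The first term is negligible.* Given $(w,\Pi^-)$, the message $U$ is independent of $\Pi^+$. This is where the round structure is used. As $\omega$ is part of $U$, it follows that
$$I(w;U\mid\omega,\Pi^+)\le I(w;U\mid\omega,\Pi^-)=\mathsf h(w\mid\omega,\Pi^-)-\mathsf h(w\mid U,\Pi^-).$$
By (11), the estimate $(1-\delta)\hat w_{\ell-1,i-1}+\delta\omega$ has mean squared error $d(1-\delta)/J_-+o(d)$. So the first entropy is at most $G((1-\delta)/J_-)+o(d)$.

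Because of the noise $\xi$, we have $I(Z_i;U\mid\Pi^-)\le B\log2+O(d\log d)=o(d^2)$. By the induction hypothesis and (11), Lemma 3 applies with $R=1/J_-$. It bounds the second entropy from below by $G((1-\delta)/J_-)-o(d)$. The first term of (13) is therefore $o(d)$.

*The second term is that of a Gaussian observation.* The errors $\omega-w$ and $\hat w_{\ell,i-1}-w$ are orthogonal, so
$$\mathsf h(\omega\mid\Pi^+)\le G\Big(\frac1{\gamma J_-}+\frac1{J_+}\Big)+o(d).$$

Now condition on $(w,\Pi^+)$, and let $v=w-\hat w_{\ell-1,i-1}$. Take coordinates whose first axis is along $v$. The fraction $|P_iv|^2/|v|^2$ has a beta distribution, and beta–gamma independence shows that $\beta_iP_i^\top P_iv/|v|$ has the law of $(a,\sqrt{ab}\,\theta)$. Here $a\sim\chi_n^2$ and $b\sim\chi^2_{d-n}$, the vector $\theta$ is uniform on the unit sphere of $\mathbb R^{d-1}$, and all three are independent. The entropy of this law is
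$$\mathsf h(a)+(d-1)\mathbb E\log\sqrt a+\mathsf h(\sqrt b)+(d-2)\mathbb E\log\sqrt b+\log|S^{d-2}|=G\Big(\frac{n(d-n)}d\Big)+O(\log d).$$

Lemma 2 with $j=0$ gives $\mathbb E\log|v|\ge\frac12\log(d/J_-)-o(1)$. Scaling by $|v|/n$, and noting that adding $\xi_i^\ell$ cannot decrease entropy, we get
$$\mathsf h(\omega\mid w,\Pi^+)\ge G\Big(\frac1{\gamma J_-}\Big)-o(d).$$
The second term of (13) is thus at most $\frac d2\log\big((J_++\gamma J_-)/J_+\big)+o(d)$.

Since $J_++\gamma J_-=J_{\ell,i}$, subtracting (13) from $\mathsf h(w\mid\Pi^+)$ proves (12). ∎

### C.3 Conclusion

Fix an integer $M>\alpha$ and let $n=\lceil T/M\rceil$, so that $\delta=\alpha/M$.

For part (a), Lemma 1 with $\eta=1/d$ gives protocols with $O(N\log d)=o(d^2)$ bits. Proposition 3 then yields $\liminf\mathcal R\ge1/J_{L,M}$. As $M\to\infty$,
$$J_{L,M}=\sum_{j\le L}\binom Mj\Big(\frac\alpha{M-\alpha}\Big)^j\longrightarrow\exp_L(\alpha).$$

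For part (b), the learner is an $M$-round protocol, and $J_{M,M}=(1-\alpha/M)^{-M}\to e^\alpha$. ∎

## D Proof of Theorem 2

The $o(d)$ errors of Appendix C can accumulate when the number of rounds grows. We avoid this by bounding the posterior density with high probability. We return to $w\sim N(0,I_d/d)$ and Gaussian $X$, and take $d\ge8$ and $n=m=\lfloor d/4\rfloor$.

Let $\varphi_s$ be the density of $N(0,s^2I_d/d)$. Let $\Xi$ be a $d\times m$ matrix with independent columns $\xi_j$ of density $\varphi_1$. Its expected operator norm is at most $3/2$, so the event $\mathcal E=\{\|\Xi\|\le4\}$ has probability at least $1/2$. Let $\zeta$ have the law of one column conditioned on $\mathcal E$. Its density is at most $2\varphi_1$.

### D.1 A short message reveals little at fine scales

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $K\ge2$ and $0<s\le(C_1K^8)^{-1/2}$. Let $f$ be supported in the unit ball, with $0\le f\le(K\sqrt d)^d$ and $\int f\le1$. Let $V=V(X,Xw)$ take at most $2^B$ values, and put $p_v(w)=\mathbb P_X(V=v)$. Then there are probability vectors $q(\cdot\mid u)$, $u\in\mathbb R^d$, such that for every $k$,*
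$$\int f(w)\,\mathbb P_X\Big(\log p_V(w)>k+\mathbb E_\zeta\log q(V\mid w+s\zeta)\Big)\,dw\le K^{-d}+C_1d\log K\cdot e^{C_1B/d+C_1K^8s^2d-k}.$$

*Proof.* We may assume $\int f>0$, and we discard the values $v$ with $\int fp_v=0$. Set
$$\tilde f=f*\varphi_s,\qquad q(v\mid\cdot)=\frac{(fp_v)*\varphi_s}{\tilde f}.$$
Let $U_v$ be the set of $w$ where the inequality inside the probability holds for the value $v$, and let $g_v=g_{f1_{U_v}}$. The quantity to bound is $\int g_{V(Z)}(Z)\,d\mu$.

*Step 1: replicas are well conditioned.* Let $b_n$ be the volume of the unit ball of $\mathbb R^n$. Call $Z$ *heavy for $v$* if the Lebesgue integral of $f1_{U_v}$ over the flat is at least $K^{-d}/b_n$. The flats that meet the unit ball have $\int\det(XX^\top)^{-1/2}d\mu=b_n$. So the flats that are not heavy for $V(Z)$ contribute at most $K^{-d}$.

On a heavy flat, draw $w_1,\dots,w_m$ independently from the normalized restriction of $f1_{U_v}$. Its density is at most $(CK^2)^dd^{(d-n)/2}$. View $\mathbf w$ as a $d\times m$ matrix, and call it *good* if its columns lie in the unit ball and its least singular value is at least $\tau=(CK)^{-4}$. We show that this has probability at least $1/2$.

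We use the following result of Bobkov & Chistyakov (2014). If independent vectors in $\mathbb R^p$ have densities with maxima $M_j$, then the maximum $M_0$ of the density of their sum satisfies $M_0^{-2/p}\ge e^{-1}\sum_jM_j^{-2/p}$. With $p=d-n$, this gives, for fixed $a\in\mathbb R^m$ with $|a|\ge1/2$,
$$\mathbb P(|\mathbf wa|\le2\tau)\le(CK^2)^d\,\tau^{d-n}.$$

Suppose that a unit vector $a$ has $|\mathbf wa|<\tau$. Following Livshyts (2021), round its coordinates independently and without bias to a vector $a'\in(\tau/\sqrt m)\mathbb Z^m$. Then $|a-a'|\le\tau$ and $\mathbb E|\mathbf w(a-a')|^2\le\tau^2$. So some grid point with norm in $[1/2,2]$ has $|\mathbf wa'|\le2\tau$. There are at most $(C/\tau)^m$ such grid points. A union bound gives failure probability at most $(CK^2)^d\tau^{d/2}$, which is at most $1/2$ if the constant in $\tau$ is large enough.

*Step 2: perturbing the replicas.* For good $\mathbf w$ with pseudoinverse $\mathbf w^+$, let $A=I+s\,\Xi\,\mathbf w^+$. Then $A\mathbf w=\mathbf w+s\Xi$. On $\mathcal E$ we have $\|A-I\|\le\rho:=4s/\tau$, and $\rho$ is smaller than any given constant if $C_1$ is large. Given $\mathcal E$, the law of $A-I$ is symmetric, so first-order terms cancel:
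$$\mathbb E\big[\log|\det A|\;\big|\;\mathcal E\big]\le d\rho^2,\qquad\mathbb E\big[\|XA^{-1}\|_F^2\;\big|\;\mathcal E\big]\le(1+C\rho^2)\|X\|_F^2.\tag{14}$$

We next find a function $f^*$, independent of $\mathbf w$, with $\mathbb E[\tilde f(Az)\mid\mathcal E]\le f^*(z)$.

- For $|z|\le4$, the unconditioned vector $Az-z$ is isotropic Gaussian. Hence $\mathbb E\tilde f(Az)=f*\varphi_t(z)$ for some $t^2\in[s^2,17s^2/\tau^2]$. Let $t_j^2=s^2(1+1/d)^j$, with $j\le Cd\log K$ chosen to cover this interval. Then $\varphi_t\le\sqrt e\sum_j\varphi_{t_j}$. We take $f^*=2\sqrt e\sum_jf*\varphi_{t_j}$ in this region.
- For $|z|>4$, on $\mathcal E$ the point $Az$ is at distance at least $|z|/2$ from the unit ball. We take $f^*(z)=\varphi_s(z/2)$, whose integral over this region is at most $1$.

Thus $\int f^*\le Cd\log K$. Define the weight
$$\Omega(Z)=\exp\big(C\rho^2(d+\|X\|_F^2/d)\big)\,g_{f^*}(Z).$$
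The moment generating function of $\|X\|_F^2$ gives $\int\Omega\,d\mu\le Cd\log K\cdot e^{C\rho^2d}$.

*Step 3: an $m$-th moment bound.* Fix $v$. By definition of $q$,
$$\tilde f(u)=\int f(w)\,\varphi_s(u-w)\,\frac{p_v(w)}{q(v\mid u)}\,dw .$$
Write $g_{\tilde f}=g_{\tilde f}^{\,m}\,g_{\tilde f}^{\,1-m}$, expand the first factor as an integral over $m$ points, and apply (6). This gives
$$1\ge\int g_{\tilde f}\,d\mu=\int\prod_jf(w_j)\;\mathbb E_\Xi\Big[\prod_j\frac{p_v(w_j)}{q(v\mid w_j+s\xi_j)}\int g_{\tilde f}^{\,1-m}\,d\nu_{\mathbf w+s\Xi}\Big]\,d\mathbf w .$$

Restrict to good $\mathbf w\in U_v^m$ and to $\mathcal E$. By (7), the inner integral equals
$$\int|\det A|^{1-m-n}\;e^{(\|X\|_F^2-\|XA^{-1}\|_F^2)/2}\;g_{\tilde f\circ A}(Z)^{1-m}\,\nu_{\mathbf w}(dZ).$$
For fixed $(\mathbf w,Z)$, apply Jensen's inequality $\mathbb E[Y\mid\mathcal E]\ge\exp\mathbb E[\log Y\mid\mathcal E]$ to the whole integrand. Each ratio $p_v/q$ contributes at least $e^k$, by definition of $U_v$. The other factors together contribute at least $\Omega^{1-m}$, by (14) and the bound $\mathbb E[\log g_{\tilde f\circ A}\mid\mathcal E]\le\log g_{f^*}$.

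Applying (6) in the other direction, and then Step 1, we obtain
$$1\ge\tfrac14\,e^{mk}\int_{\text{heavy for }v}g_v^{\,m}\,\Omega^{1-m}\,d\mu .$$

*Step 4: summing over messages.* By Hölder's inequality, the heavy flats contribute at most
$$\Big(\sum_v\int_{\text{heavy for }v}g_v^{\,m}\,\Omega^{1-m}d\mu\Big)^{1/m}\Big(\int\Omega\,d\mu\Big)^{1-1/m}\le(4\cdot2^B)^{1/m}\,e^{-k}\cdot Cd\log K\cdot e^{C\rho^2d}.$$
Since $\rho^2\le CK^8s^2$, the lemma follows. ∎

### D.2 Induction over rounds and blocks

**Proposition 4.** *Let $T\ge d\ge8$ and $B\ge d\log T$. Every $L$-round protocol with $B$ bits and blocks of length $\lfloor d/4\rfloor$ has*
$$\mathcal R\ge\frac1{\Lambda\exp_L(\Lambda T/d)},\qquad\Lambda=e^{C(1+BT/d^3)} .$$

*Proof.* There are $M\le9T/d$ blocks, and we may assume $L\le M$. Let $\log K=C_2(1+BT/d^3)$, with $C_2$ chosen below. Take $\gamma=4C_1K^8$ in (2), and put $\epsilon=1/(12M^3)$. For $C_2$ large we have $K^{-d}\le\epsilon$.

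Let $r_{\ell,i}$ be the power of two with $J_{\ell,i}\le r_{\ell,i}^{-2}<4J_{\ell,i}$. Consider the nested grids of cubes whose diameters are powers of two, and let $c_{\ell,i}$ be the cube of diameter $r_{\ell,i}$ containing $w$. Let $\mathcal G_{\ell,i}$ be the event that the posterior density given $(\Pi_{\ell,i},c_{\ell,i})$, evaluated at the true $w$, is at most $K^d/\operatorname{vol}(c_{\ell,i})$.

The event $|w|\le2$ has probability at least $3/4$. On it, the prior density given any of these cubes is at most $e^{5d/2}$ times the uniform density at $w$. So $\mathcal G_{\ell,i}$ holds there if $\ell=0$ or $i=0$.

Fix $\ell,i\ge1$ and $j\le i$. Let $p^j(w)$ be the likelihood of the messages $V_j^{\le\ell}$, given $w$ and $\Pi_{\ell-1,j-1}$. Condition on $(\Pi_{\ell-1,j-1},c_{\ell-1,j-1})$, translate this cube to the origin, and rescale it to diameter one. Apply Lemma 4 to the posterior restricted to $\mathcal G_{\ell-1,j-1}$, with $s_j=r_{\ell,i}/r_{\ell-1,j-1}$. This is allowed because (2) gives
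$$\sum_{j\le i}s_j^2\le\frac4\gamma=\frac1{C_1K^8}.$$
We obtain kernels $q_j$ such that, outside an exceptional event of probability $2\epsilon$, the event $\mathcal G_{\ell-1,j-1}$ implies
$$\log p^j(w)\le k_j+\mathbb E_\zeta\log q_j(V_j^{\le\ell}\mid w+r_{\ell,i}\zeta),\tag{15}$$
where
$$k_j=C_1B/d+C_1K^8s_j^2d+\log\frac{C_1d\log K}{\epsilon}.$$
Using $B\ge d\log T$ and $\log\log K\le\log(2M)+\frac{\log K}{2M}$, we get
$$\sum_jk_j\le d+CBT/d^2+\tfrac12\log K,$$
with $C$ independent of $C_2$.

The cube $c=c_{\ell,i}$ determines the coarser cubes. Given $c$, each $q_j$ depends only on messages of earlier blocks. So $Q(\cdot\mid u)=\prod_jq_j$ is a probability distribution on transcripts, for every $u$. The likelihood of $\Pi_{\ell,i}$ is $\prod_jp^j(w)$. Summing (15) and then using Jensen's inequality,
$$p(\Pi_{\ell,i}\mid w)\le2e^{\sum_jk_j}\int Q(\Pi_{\ell,i}\mid u)\,\varphi_r(u-w)\,du,\qquad r=r_{\ell,i}.$$

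If $a$ is the center of $c$, then $\varphi_r(u-w)\le e^{d/2}\varphi_{\sqrt2r}(u-a)$ for all $w\in c$. The right side is therefore at most $2e^{d/2+\sum_jk_j}Q_c(\Pi_{\ell,i})$, where $Q_c$ is a probability distribution that depends on $w$ only through $c$. By Markov's inequality, $Q_c(\Pi_{\ell,i})\le p(\Pi_{\ell,i}\mid c)/\epsilon$ outside an exceptional event of probability $\epsilon$.

By Bayes' rule, the posterior density at $w$ is then at most $2e^{3d+\sum_jk_j}/\epsilon$ times the uniform density on $c$. This factor is at most $K^d$ if $C_2$ is large, so $\mathcal G_{\ell,i}$ holds.

All exceptional events together have probability at most $3M^3\epsilon=1/4$. By induction, $\mathbb P(\mathcal G_{L,M})\ge1/2$. Let $\hat w$ be any function of $\Pi_{L,M}$, and let $t=r_{L,M}/(20K)$. Bounding the volume of a ball gives
$$\mathbb P\big(\mathcal G_{L,M},\ |w-\hat w|\le t\big)\le\Big(\frac{K\sqrt d}{r_{L,M}}\Big)^d\Big(\frac{2\pi e}d\Big)^{d/2}t^d\le\frac14 .$$
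By (5), $\mathcal R\ge t^2/4\ge1/(6400K^2J_{L,M})$. Finally, $J_{L,M}\le\exp_L(\gamma M)$. ∎

### D.3 Conclusion

For part (a), apply Lemma 1 with $\eta=T^{-L}$. We may take $B=CNL\log(\kappa T)$, so $\Lambda$ is bounded by an absolute constant. For large $d$, the lower bound of Proposition 4 is at least $4\eta^2$, because $\exp_L(x)\le ex^L$ for $x\ge1$. By the triangle inequality in $L^2$, the network's risk is at least a quarter of that bound.

For part (b), let $\varepsilon=(\kappa T)^{-C_3L}$ and suppose that $\mathcal R\le\varepsilon$. Lemma 1 with $\eta=\sqrt\varepsilon$ gives a protocol with risk at most $4\varepsilon$ and $B=CN\log(1/\varepsilon)$. Proposition 4 then implies
$$\log(1/\varepsilon)\le CL\log T+\frac{CNLT}{d^3}\log(1/\varepsilon).$$
For $C_3$ large, the first term on the right is at most half of the left side. Hence $NLT\ge d^3/(2C)$. ∎

## E Details of the GRU construction

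Let $\epsilon>0$ be small, and set $\theta=\epsilon^3$ and $\tilde x_i=\frac2\epsilon\tanh(\epsilon x_i/2)$. Then $\sigma(\pm\epsilon x_i)=\frac12\pm\epsilon\tilde x_i/4$.

We use neurons $(i,a,b)$ with $i\le d$ and $a,b\in\{\pm1\}$. Each has reset gate $r_{iab}=\sigma(a\epsilon x_i)$ and update gate $\sigma(b\epsilon x_i)$. Their states will not depend on $a$, so we can write $h_{iab}=\theta(v_i+bc_i)$. It follows that
$$\sum_ar_{iab}h_{iab}=\theta(v_i+bc_i),\qquad\sum_{i,a,b}a\,r_{iab}h_{iab}=\epsilon\theta\langle\tilde x,v\rangle .$$
Both sums are linear in $r\odot h$. We may therefore give neuron $(i,a,b)$ the candidate state
$$\tanh\Big(\theta\Big(v_i+bc_i+\frac{4b\Delta}\epsilon\Big)\Big),\qquad\Delta=\frac{y-\langle\tilde x,v\rangle}{d+2}.$$
Neither this candidate nor the update gate depends on $a$, so the form of the state is preserved.

If the outer $\tanh$ were the identity, $h_{iab}/\theta$ would change by
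$$\Big(\frac12+\frac{b\epsilon\tilde x_i}4\Big)\frac{4b\Delta}\epsilon=\tilde x_i\Delta+b\,\frac{2\Delta}\epsilon .$$
So $v$ would follow (4) with $\tilde x$ in place of $x$, while $c$ absorbs the second term. The last neuron has candidate state $\tanh(\theta\langle\tilde x,v\rangle)$ and constant update gate $\sigma(d)$. The readout multiplies it by $1/\theta$.

It remains to bound the errors. Outside an event of exponentially small probability, $|x_t|^2\le2d$ and $|y_t|\le d$ for all $t$. The maps $I-\tilde x_t\tilde x_t^\top/(d+2)$ are then non-expansive, and $|\tilde x_t-x_t|\le d^C\epsilon^2$. Let $\epsilon$ be a sufficiently small inverse power of $d$. Induction on $t$ gives $|v|\le d^C$ and $|c|\le d^C/\epsilon$, and shows that the outer $\tanh$ perturbs $(v,c)$ by at most $d^C\theta^2/\epsilon^3$ per step.

The prediction thus differs from that of (4) by $o(1)$ on this event. On its complement the prediction is bounded by $1/\theta=d^{O(1)}$, which contributes $o(1)$ to the risk. This proves Proposition 2. ∎
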